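# A short proof of the Nesterov–Vial complexity bound for augmented self-concordant barriers

Claude

*Autonomous unpublished manuscript*

**Abstract**

An augmented barrier is a $\nu$-normal barrier for a proper cone plus a positive semidefinite quadratic form. For forms that are positive on the nonzero points of the cone, Nesterov and Vial bounded the number of path-following steps needed to approach its analytic center. We give a short proof of their theorem for the same method, with the same parameters and stopping test, and with a bound that is never larger. One scalar product, taken in the Newton equation, controls both the length of the step and the size of the iterates. The exact central path and the global comparison of Hessians are not needed.

**Keywords** Augmented barrier, self-concordance, analytic center, path-following method, matrix scaling.

## 1 Introduction

Path-following methods minimize a convex function by tilting it so that a known point becomes the minimizer, and then removing the tilt gradually. Given a function $\Phi$ and a starting point $x_0$, they use Newton steps to track the solution of

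$$\Phi'(x)=t\,\Phi'(x_0)\tag{1.1}$$

as $t$ decreases from $1$ to $0$. Their analysis must answer a twofold question:

> *How fast can $t$ be reduced, and how small must it become?*

For self-concordant barriers of bounded sets, the answer is classical [6]. Nesterov and Vial [7] answered it for the *augmented barriers*

$$\Phi(x)=\tfrac12\langle Qx,x\rangle+F(x),$$

where $Q\succeq0$ and $F$ is a $\nu$-normal barrier for a proper cone $K$. The Newton decrement of such a function is unbounded when $Q\neq0$. Even so, each step can reduce $t$ by a fraction of order $1/\sqrt\nu$. If the form is positive on $K\setminus\{0\}$, their main theorem [7, Theorem 4] bounds the number of steps that precede quadratic convergence. For a suitably scaled starting point the bound is $O(\sqrt\nu\,\ln(2\nu\kappa))$, where $\kappa$ is a condition number of the form on the cone. In several scaling problems $\kappa$ is bounded independently of the data, which gives their "finite complexity" results.

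The proof in [7] is the only proof of this theorem known to us. It introduces a mixed local norm, proves three matrix inequalities by diagonalization, and compares the Hessians of $F$ at two arbitrary points. It then bounds the iterates through the values of $\Phi$ along the exact path (1.1). We replace this machinery by one elementary inequality (Lemma 2) and an induction. From the theory of self-concordance we use only the nondegeneracy of the Hessian and the basic theorem on Dikin ellipsoids.

The method is that of [7], and so is the idea of measuring its steps and residuals by the Hessian of $F$ alone. Earlier, Khachiyan and Kalantari [3] analyzed a closely related method on the positive orthant. Kalantari treated self-concordant homogeneous programming [1] and the semidefinite cone [2]. Two devices used below are standard. The difference of squares in Lemma 2 is the computation showing that the Cayley transform of a monotone operator is nonexpansive, which goes back to Minty [4]. Bounding a functional from the dual cone by means of a Dikin ellipsoid is common in interior-point theory. Our contribution is to keep the nonnegative term that the first computation normally discards, and to observe that it bounds the iterates. Statement numbers and comparisons for [7] refer to the October 2000 version; we have not examined the journal text or the proofs in [1, 2].

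Section 2 studies a single Newton step. Section 3 proves the main theorem, Section 4 derives explicit bounds for the scaling problems, and Section 5 compares the two proofs.

## 2 Newton steps for augmented barriers

Throughout, $K\subset R^n$ is a proper cone, that is, closed, convex, pointed and with nonempty interior.

**Definition 1** *A convex function $F\in C^3(\operatorname{int}K)$ is a $\nu$-normal barrier if it tends to $+\infty$ at the boundary of $K$ and*

$$|D^3F(x)[h,h,h]|\le2\langle F''(x)h,h\rangle^{3/2},\qquad F(\tau x)=F(x)-\nu\ln\tau$$

*for all $x\in\operatorname{int}K$, $h\in R^n$ and $\tau>0$. For a symmetric matrix $Q\succeq0$, the corresponding augmented barrier is $\Phi(x)=\frac12\langle Qx,x\rangle+F(x)$.*

Since $K$ contains no line, $F''(x)$ is positive definite [6, Section 2.1]. We write

$$\|h\|_x=\langle F''(x)h,h\rangle^{1/2},\qquad \|g\|_x^*=\langle g,[F''(x)]^{-1}g\rangle^{1/2},\qquad |h|_Q=\langle Qh,h\rangle^{1/2}.$$

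The last of these is a seminorm. The stopping test will use the norm

$$\lambda_x^*(g)=\langle g,[\Phi''(x)]^{-1}g\rangle^{1/2}=\sup\{\langle g,h\rangle:\ \|h\|_x^2+|h|_Q^2<1\}\le\|g\|_x^*.$$

The theorem on Dikin ellipsoids [6, Theorem 2.1.1] states that, if $x\in\operatorname{int}K$ and $\alpha=\|d\|_x<1$, then

$$x+d\in\operatorname{int}K,\qquad(1-\alpha)^2F''(x)\preceq F''(x+d)\preceq(1-\alpha)^{-2}F''(x).\tag{2.1}$$

Differentiating the homogeneity relation gives $F'(\tau x)=F'(x)/\tau$ and

$$F''(x)x=-F'(x),\qquad\langle F'(x),x\rangle=-\nu,\qquad\|x\|_x=\|F'(x)\|_x^*=\sqrt\nu.\tag{2.2}$$

As $0\notin\operatorname{int}K$, taking $d=-x$ in (2.1) shows that $\nu\ge1$. We also have

$$\langle F'(x),y\rangle\le0,\qquad x,y\in\operatorname{int}K.\tag{2.3}$$

To see this, divide the convexity inequality $F(y)-\nu\ln\tau\ge F(x)+\langle F'(x),\tau y-x\rangle$ by $\tau$ and let $\tau\to\infty$.

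Our first lemma is the classical estimate of the Newton remainder, with its usual proof. That $Q$ plays no part in it was noted in [7, Theorem 1].

**Lemma 1** *If $x\in\operatorname{int}K$ and $\alpha=\|d\|_x<1$, then*

$$\|\Phi'(x+d)-\Phi'(x)-\Phi''(x)d\|_{x+d}^*\le\Big(\frac{\alpha}{1-\alpha}\Big)^2.$$

**Proof:**
The terms with $Q$ cancel, so the vector on the left is $e=\int_0^1[F''(x+sd)-F''(x)]d\;ds$. By (2.1), the matrix in brackets lies between $\pm\big((1-s\alpha)^{-2}-1\big)F''(x)$. Hence

$$\|e\|_x^*\le\alpha\int_0^1\big((1-s\alpha)^{-2}-1\big)\,ds=\frac{\alpha^2}{1-\alpha}.$$

By (2.1) again, $\|e\|_{x+d}^*\le\|e\|_x^*/(1-\alpha)$. □

The second lemma carries the proof.

**Lemma 2** *For all $x\in\operatorname{int}K$, $d\in R^n$ and $\tau>0$,*

$$\big(\|d\|_x^2+|d+\tau x|_Q^2\big)^{1/2}\le\tau\sqrt\nu+\|\Phi''(x)d+\tau\Phi'(x)\|_x^*.$$

**Proof:**
Let $R$ be the left-hand side and let $g=\Phi''(x)d+\tau\Phi'(x)$. By (2.2),

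$$g=Q(d+\tau x)+F''(x)(d-\tau x).$$

Taking the scalar product with $d+\tau x$, we get

$$R^2-\tau^2\nu=\langle g,d+\tau x\rangle\le\|g\|_x^*\,(R+\tau\sqrt\nu).$$

Now divide by $R+\tau\sqrt\nu$. □

Section 3 needs only these two lemmas. For completeness, we note that they also give the general tracing result [7, Theorem 2], which allows any cost vector and either direction of motion.

**Theorem 1** *For $c\in R^n$, put $\psi_t(x)=t\langle c,x\rangle+\Phi(x)$ and $p_t(x)=-[\Phi''(x)]^{-1}\psi_t'(x)$. Let $x\in\operatorname{int}K$ satisfy $\|p_t(x)\|_x\le\beta$, and let $t_+=(1+\delta)t$, where*

$$\beta+|\delta|(\beta+\sqrt\nu)\le\frac{\sqrt\beta}{1+\sqrt\beta}.$$

*Then $x_+=x+p_{t_+}(x)$ lies in $\operatorname{int}K$, and $\|p_{t_+}(x_+)\|_{x_+}\le\|\psi_{t_+}'(x_+)\|_{x_+}^*\le\beta$.*

**Proof:**
Lemma 2 with $d=p_0(x)$ and $\tau=1$ gives $\|p_0(x)\|_x\le\sqrt\nu$. So the step $p_{t_+}(x)=(1+\delta)p_t(x)-\delta p_0(x)$ has norm at most $\sqrt\beta/(1+\sqrt\beta)<1$, and $x_+\in\operatorname{int}K$. The remainder in Lemma 1 for this step is $\psi_{t_+}'(x_+)$, which proves the second inequality. For the first, put $p=p_{t_+}(x_+)$ and apply Cauchy–Schwarz to $\|p\|_{x_+}^2\le\langle\Phi''(x_+)p,p\rangle=-\langle\psi_{t_+}'(x_+),p\rangle$. □

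## 3 Reaching the analytic center

The analytic center is the minimizer of $\Phi$. As in [7], fix a point $\hat x\in\operatorname{int}K$ and constants $\gamma_l,\gamma_u>0$ such that

$$\gamma_l\,\|x\|_{\hat x}^2\le\langle Qx,x\rangle\le\gamma_u\,\langle F'(\hat x),x\rangle^2,\qquad x\in K.\tag{3.1}$$

These inequalities are required only on $K$, so $Q$ may be singular.

### 3.1 The scheme and its complexity

Choose any $\rho>0$ and set

$$\beta=\frac19,\qquad\Delta=\frac5{4+36\sqrt\nu},\qquad t_k=(1-\Delta)^k,\qquad x_0=\rho\hat x.$$

Since $\nu\ge1$, we have $\frac18\le\Delta\sqrt\nu\le\frac5{36}$. The scheme is

$$\left.\begin{array}{l}\text{If }\lambda_{x_k}^*(\Phi'(x_k))\le2\beta,\text{ stop.}\\[4pt]\text{Otherwise set }x_{k+1}=x_k-[\Phi''(x_k)]^{-1}\big(\Phi'(x_k)-t_{k+1}\Phi'(x_0)\big).\end{array}\right\}\tag{3.2}$$

This is scheme (3.7) of [7]. (The star in the stopping test is missing from the display there, but appears in the proof.)

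**Theorem 2** *Under (3.1), the iterates of (3.2) lie in $\operatorname{int}K$, and the scheme stops after at most $N$ steps whenever*

$$(1-\Delta)^NM\le\beta,\qquad\text{where}\quad M=\nu\Big(\rho\sqrt{\gamma_u}+\frac3{\rho\sqrt{\gamma_l}}\Big).\tag{3.3}$$

**Proof:**
Put $r_k=\Phi'(x_k)-t_k\Phi'(x_0)$. We show by induction that

$$x_k\in\operatorname{int}K,\qquad\|r_k\|_{x_k}^*\le\beta,\qquad|x_k|_Q\le t_k|x_0|_Q+2\sqrt\nu.\tag{3.4}$$

This is clear for $k=0$. The step $d=x_{k+1}-x_k$ satisfies

$$\Phi''(x_k)d+\Delta\Phi'(x_k)=-(1-\Delta)r_k.$$

Since $\Delta\sqrt\nu+\beta\le\frac14$, Lemma 2 with $\tau=\Delta$ gives

$$\|d\|_{x_k}\le\tfrac14\qquad\text{and}\qquad|d+\Delta x_k|_Q\le\tfrac14.$$

The first bound implies $x_{k+1}\in\operatorname{int}K$. As $r_{k+1}=\Phi'(x_k+d)-\Phi'(x_k)-\Phi''(x_k)d$, it also implies $\|r_{k+1}\|_{x_{k+1}}^*\le\frac19$, by Lemma 1. The second bound, together with $2\Delta\sqrt\nu\ge\frac14$, yields

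$$|x_{k+1}|_Q\le(1-\Delta)|x_k|_Q+|d+\Delta x_k|_Q\le t_{k+1}|x_0|_Q+2\sqrt\nu.$$

This proves (3.4).

Suppose now that the scheme reaches $x_N$. By (3.1) and (2.2), $|x_0|_Q\le\nu\rho\sqrt{\gamma_u}$. Hence $|x_N|_Q\le\beta+2\sqrt\nu\le3\sqrt\nu$, by (3.3) and (3.4). Take any $h$ with $\|h\|_{x_N}^2+|h|_Q^2<1$. Then $x_N+h\in\operatorname{int}K$, so (2.3), (2.2) and (3.1) give, in turn,

$$\langle F'(\hat x),h\rangle\le-\langle F'(\hat x),x_N\rangle\le\sqrt\nu\,\|x_N\|_{\hat x}\le\sqrt{\nu/\gamma_l}\;|x_N|_Q\le\frac{3\nu}{\sqrt{\gamma_l}}.$$

Also $\langle Qx_0,h\rangle\le|x_0|_Q\le\nu\rho\sqrt{\gamma_u}$. Since $\Phi'(x_0)=Qx_0+F'(\hat x)/\rho$, these two bounds show that $\lambda_{x_N}^*(\Phi'(x_0))\le M$. Therefore

$$\lambda_{x_N}^*(\Phi'(x_N))\le\|r_N\|_{x_N}^*+t_NM\le2\beta,$$

and the scheme stops. □

### 3.2 The bound of Nesterov and Vial

The original statement follows with its exact constants.

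**Corollary 1** ([7, Theorem 4]) *Under (3.1), the scheme (3.2) stops after at most $N$ steps whenever*

$$(1-\Delta)^N\nu^2\left[\rho^2\gamma_u+8\frac{\gamma_u\nu^2}{\gamma_l}+\frac{16}{\rho^4\gamma_l^2}\Big(4\nu+\frac{\rho^2}{16}\gamma_l\Big)\right]\le\beta.$$

**Proof:**
Put $a=\rho\sqrt{\gamma_u}$ and $b=1/(\rho\sqrt{\gamma_l})$. Taking $x=\hat x$ in (3.1) gives $\gamma_l\le\nu\gamma_u$. So the coefficient of $(1-\Delta)^N$ is at least

$$\nu(a^2+8+b^2)\ge4\nu(a+b)\ge\nu(a+3b)=M,$$

and Theorem 2 applies. □

Since $\Delta\ge1/(8\sqrt\nu)$, condition (3.3) holds for $N=\lceil8\sqrt\nu\ln(9M)\rceil$. For $\rho=1/\sqrt{\gamma_u}$ and $\kappa=\gamma_u/\gamma_l$, the number of steps is thus at most

$$\Big\lceil8\sqrt\nu\,\ln\big(9\nu(1+3\sqrt\kappa)\big)\Big\rceil.\tag{3.5}$$

At the final point the Newton decrement $\lambda=\lambda_x^*(\Phi'(x))$ is at most $2/9$. By Lemma 1, each further pure Newton step reduces it to at most $(\lambda/(1-\lambda))^2\le2\lambda^2$.

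## 4 Applications

The following problems and starting points are taken from [7, Section 5]. We verify (3.1) and read off explicit bounds from (3.5), with $\rho=1/\sqrt{\gamma_u}$.

### 4.1 Scaling a nonnegative positive semidefinite matrix

Let $K=R_+^n$ and $F(x)=-\sum_i\ln x^{(i)}$, so that $\nu=n$. Let $Q\succeq0$ have nonnegative entries and a positive diagonal. Since $0\le Q_{ij}\le\sqrt{Q_{ii}Q_{jj}}$, we have

$$\sum_iQ_{ii}\big(x^{(i)}\big)^2\le\langle Qx,x\rangle\le\Big(\sum_i\sqrt{Q_{ii}}\,x^{(i)}\Big)^2,\qquad x\in K.$$

This is (3.1) with $\hat x^{(i)}=Q_{ii}^{-1/2}$ and $\gamma_l=\gamma_u=1$. For every such $Q$, the scheme stops within $\lceil8\sqrt n\ln(36n)\rceil$ steps.

### 4.2 Scaling over the semidefinite cone

Let $K$ be the cone of positive semidefinite $n\times n$ matrices and $F(X)=-\ln\det X$, so that $\nu=n$. Let $A_1,\dots,A_p\succeq0$ have a positive definite sum $Y$. We minimize $q(X)+F(X)$, where

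$$q(X)=\sum_k\operatorname{tr}(A_kXA_kX)\qquad\text{or}\qquad q(X)=\sum_k\big(\operatorname{tr}(A_kX)\big)^2.$$

Take $\hat X=Y^{-1}$. For $X\succeq0$, put $B_k=X^{1/2}A_kX^{1/2}\succeq0$ and $B=\sum_kB_k$. Then $\|X\|_{\hat X}^2=\operatorname{tr}(B^2)$ and $-\langle F'(\hat X),X\rangle=\operatorname{tr}B$. Moreover,

$$\frac1p\operatorname{tr}(B^2)\le\sum_k\operatorname{tr}(B_k^2)\le\sum_k(\operatorname{tr}B_k)^2\le(\operatorname{tr}B)^2.$$

The two middle terms are the two choices of $q(X)$. So in both cases the form $2q$ satisfies (3.1) with $\gamma_l=2/p$ and $\gamma_u=2$. The scheme stops within $\lceil8\sqrt n\ln(36n\sqrt p)\rceil$ steps.

## 5 Discussion

### 5.1 Comparison of the proofs

The two proofs share the Newton estimate of Lemma 1. Their other parts compare as follows.

| Task | In [7] | Here |
|---|---|---|
| Bound the step | A mixed norm and a spectral decomposition | First term of Lemma 2 |
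| Bound the iterates | Values of $\Phi$ on the exact path, two proximity estimates, a bound on the decrement and a quadratic inequality | Second term of Lemma 2 and the triangle inequality |
| Bound $\Phi'(x_0)$ at the last iterate | A comparison of Hessians at arbitrary points and a further matrix inequality | One Dikin ellipsoid and the sign condition (2.3) |

Comparing the current Hessian with the initial one remains a usual way to finish such an analysis; see [5, Section 6] for a recent instance in another setting. We can avoid it because only the single vector $\Phi'(x_0)=Qx_0+F'(x_0)$ has to be estimated. Its first summand is controlled by $Q$, and its second has constant sign on the cone.

### 5.2 Dependence on the condition number

The product $\sqrt\nu\ln\kappa$ in (3.5) cannot be avoided by this scheme. Take the orthant with its logarithmic barrier, $Q=\operatorname{diag}(q_1,\dots,q_n)\succ0$ and $\hat x=(1,\dots,1)$. Let $\gamma_l=\min_iq_i$, $\gamma_u=\max_iq_i$ and $\rho=1/\sqrt{\gamma_u}$.

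Suppose that the scheme stops at $x_k$, and put $z_i=q_i(x_k^{(i)})^2$. The stopping test reads $\sum_i(z_i-1)^2/(z_i+1)\le4/81$. It forces $z_i\ge1/2$ for all $i$, so $\Phi''(x_k)\preceq3Q$. The test and (3.4) also give $t_k\lambda_{x_k}^*(\Phi'(x_0))\le3\beta$. Keeping only a coordinate with $q_i=\gamma_l$, we obtain

$$(1-\Delta)^k\Big(\sqrt\kappa-\frac1{\sqrt\kappa}\Big)\le3\sqrt3\,\beta<1.$$

Hence $k=\Omega(\sqrt\nu\ln\kappa)$ for $\kappa\ge4$. In particular, the term printed as $O(\ln\sqrt\nu\kappa)$ in the comments after [7, Theorem 4] should be read as $O(\sqrt\nu\ln\kappa)$, which is how the applications there use it.
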